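\documentclass[12pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newenvironment{proof}{~~\textit{Proof:}}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\Ev}{Ev}
\DeclareMathOperator{\Res}{Res}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Eleven Elements Suffice, and in the Worst Case Are Necessary, for Damper-Spring-Inerter Realizations of Positive-Real Bicubic Impedances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case complexity of realizing a positive-real bicubic (third-order) impedance as a two-terminal network of dampers, springs, and inerters, without levers. First, every such impedance is shown to be realizable with at most eleven elements, of which at most seven are energy storage elements, and also as a series-parallel network with at most twelve elements. These totals are one below those of the Pantell and Bott-Duffin procedures, respectively. Then, a nonempty open set of positive-real bicubic impedances is shown to exist for which every realization, of any topology, has at least eleven elements and at least seven energy storage elements. Eleven and seven are therefore the exact worst-case numbers. For series-parallel networks the worst-case number of elements is eleven or twelve. The results apply equally to transformerless RLC networks.
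\end{abstract}

\section{Introduction}

Bott and Duffin \cite{BD49} proved that every rational positive-real function is the impedance of a network of resistors, inductors, and capacitors. Reza \cite{Rez54}, Pantell \cite{Pan54}, and Fialkow and Gerst \cite{FG55} saved one element in each cycle of the procedure by using a bridge. With the inerter \cite{Smi02}, these networks can be built mechanically and used as passive controllers. Each mechanical element adds weight and cost, so one wants to know how many elements a controller of given order really needs.

Much is known for biquadratic impedances. Jiang and Smith \cite{JS11} described the five-element realizations. Hughes and Smith \cite{HS14} showed that the Bott-Duffin networks are the simplest series-parallel realizations of biquadratic minimum functions. Following Seshu \cite{Ses59}, Hughes \cite{Hug17} showed that almost all of these functions need five energy storage elements and two resistors in any network.

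For bicubic impedances, earlier work describes what particular small networks can do. Zhang et al.\ \cite{ZJWN17} treated the essential-regular functions, and Hughes \cite{Hug20} treated the series-parallel networks with three energy storage elements. Admittances with a pole at the origin were studied for five elements in \cite{WJ19}, and for six-element series-parallel networks in \cite{WCL23}. Wang and Chen \cite{WC21} characterized the bicubic impedances realizable with at most five elements. They observed that the classical procedures use up to thirteen elements (series-parallel) or twelve elements (bridge), and proposed to settle realizability with $k$ elements for every $k\le 11$. To the best of our knowledge, it has remained unknown whether the classical counts can be lowered for the whole bicubic class, and where this hierarchy ends.

This paper shows that it ends exactly at $k=11$. Every positive-real bicubic impedance has a series-parallel realization with at most twelve elements (Theorem~\ref{thm:sp}). It also has a realization with at most eleven elements, at most seven of which store energy (Theorem~\ref{thm:bridge}). On a nonempty open set of impedances, neither eleven nor seven can be lowered (Theorem~\ref{thm:lower}). The bound of seven holds however many dampers are allowed.

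The upper bounds use the configurations of Bott-Duffin and of Reza, Pantell, Fialkow and Gerst. The new step is to detune their two resonators, so that the damper extracted at the start of the classical procedures is no longer needed. Suitable element values are found by continuation in the manner of Leray and Schauder \cite{LS34}. The idea of deforming a network until an element disappears was used in \cite{Hug20}.

The lower bound does not enumerate configurations. It considers impedances close to that of a single spring, and separates any realization into subnetworks according to the sizes of the element values. The graph minors that arise are familiar in tropical geometry \cite{AK06}. We also use the observation, central to \cite{Ses59,Hug17}, that no damper moves at a frequency where the real part vanishes. The last step is a parameter count, related to the genericity studied in \cite{HMS18}, combined with a Galois argument.

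\section{Problem Formulation}

Consider a positive-real function of McMillan degree three,
\begin{equation}\label{eq:Z}
Z(s)=\frac{a(s)}{d(s)}=\frac{a_3s^3+a_2s^2+a_1s+a_0}{d_3s^3+d_2s^2+d_1s+d_0}.
\end{equation}
An explicit test for positive-realness is given in \cite{CS09}. A \emph{network} is a finite connected two-terminal interconnection of dampers, springs, and inerters with positive finite values. It need not be planar, and it contains no levers. It \emph{realizes} $Z$ if its impedance equals $Z$ as a rational function. The problem is to find the least number of elements, and the least number of energy storage elements (springs and inerters), that suffice for every function \eqref{eq:Z}.

\section{Notations and Preliminaries}

Write $\Ev H(s)=(H(s)+H(-s))/2$ and $H_1\parallel H_2=(H_1^{-1}+H_2^{-1})^{-1}$. For brevity, forces are called currents and relative velocities are called voltages. An element $e$ has impedance $w_es^{\nu_e}$, where $\nu_e=0,1,-1$ for a damper, spring, and inerter, respectively. We call $w_e>0$ its \emph{value}. A \emph{circulation} is an edge vector obeying Kirchhoff's current law, and a \emph{tension} is one obeying the voltage law.

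Let $i_e(s)$ and $v_e(s)$ be the current and voltage of $e$ under unit port current. For real $s>0$ the network behaves as a network of positive resistors. Tellegen's theorem and the no-gain property \cite{Tal55} give
\begin{equation}\label{eq:basic}
Z(s)=\sum_e v_e(s)i_e(t),\qquad |i_e(s)|\le 1,\qquad |v_e(s)|\le Z(s)\qquad (s,t>0).
\end{equation}
The first identity implies $sZ'(s)=\sum_e\nu_ew_es^{\nu_e}i_e(s)^2$. A \emph{reduction} of a configuration is obtained by short-circuiting or removing elements.

\begin{lemma}\label{lem:closed}
Suppose that the values in a fixed configuration converge in $[0,\infty]$. Then, for each $s>0$, the impedances converge in $[0,\infty]$ to the impedance of the reduction in which elements with limit $0$ are short-circuited and elements with limit $\infty$ are removed.
\end{lemma}
\begin{proof}
Effective resistance is upper semicontinuous in the resistances by Thomson's principle, and lower semicontinuous by Dirichlet's principle.
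\end{proof}

\section{Poles or Zeros on the Imaginary Axis and the Remaining Case}\label{sec:reduction}

A \emph{minimum function} is a positive-real function with no pole or zero on $j\mathbb R\cup\infty$ whose real part vanishes somewhere on $j\mathbb R$.

\begin{lemma}\label{lem:easy}
Suppose that a positive-real bicubic impedance is not the sum of a minimum function and a nonnegative constant. Then it is realizable with at most ten elements, at most six of which store energy. It also has a series-parallel realization with at most eleven elements.
\end{lemma}
\begin{proof}
After at most one series damper is extracted, the function has a pole or zero on $j\mathbb R\cup\infty$. If this is finite and nonzero, five more elements suffice, three of which store energy \cite[Theorem~1]{WC21}. Otherwise, extracting one spring or inerter leaves a biquadratic function. The classical procedures \cite{BD49,Pan54} realize it with at most eight elements, at most five of which store energy, or as a series-parallel network with at most nine elements.
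\end{proof}

For the upper bounds it remains to realize $Z_t=Z_0+t$, where $t\ge0$ and $Z_0=a/d$ is a bicubic minimum function. Scaling the frequency changes only element values, and replacing $s$ by $1/s$ interchanges springs and inerters. Hence we may assume
\begin{equation}\label{eq:norm}
d_3=1,\qquad Z_0(j)=j\chi,\qquad \chi>0.
\end{equation}
The numerator of $\varrho(\omega)=\Re Z_0(j\omega)$ is a cubic in $\omega^2$, with a double root at $1$ and a negative third root. The conditions that $Z_t(j\omega)$ be imaginary and $Z_t'(j\omega)$ be real read
\begin{equation}\label{eq:tune}
\varrho(\omega)+t=0,\qquad \varrho'(\omega)=0.
\end{equation}
Their only solution with $\omega>0$ and $t\ge0$ is $(\omega,t)=(1,0)$. It is nondegenerate, since $\varrho''(1)>0$.

\section{Main Results}

\subsection{A Continuation Lemma}

\begin{lemma}\label{lem:cont}
Let $Z_0$ be a minimum function, and let a configuration with $m$ elements have impedance $Z^\theta$ at the values $\theta\in(0,\infty)^m$. Let $\Phi(\theta,t,\eta)\in\mathbb R^{m+l}$ and $\delta(\theta)\in\mathbb R$ be smooth on $(0,\infty)^m\times\mathbb R\times\mathbb R^l$. Suppose that the following conditions hold.
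\begin{enumerate}
\item On $\mathcal S=\{\Phi=0\}$ one has $Z^\theta=Z_0+t$, and $\eta$ is bounded when $\theta$ stays in a compact set.
\item The map $(\Phi,\delta)$ has exactly one zero. There $t=0$ and the Jacobian is nonsingular.
\end{enumerate}
Then, for each $t_*\ge0$, $Z_0+t_*$ is realizable either as the configuration itself, or as a proper reduction of it in series with at most one damper.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the connected component of $\mathcal S$ containing the zero. Suppose that $\mathcal C$ is compact. Then it has a relatively compact open neighborhood $O$ whose boundary misses $\mathcal S$. The Brouwer degree of $(\Phi,\delta-\tau)$ on $O$ is therefore independent of $\tau\in\mathbb R$. It is $\pm1$ for $\tau=0$ and is $0$ for large $\tau$, a contradiction.

Thus $\mathcal C$ is not compact. On $\mathcal C$ one has $t\ge0$, since $Z_0+t$ is positive-real. If $t_*$ is not attained, then $t<t_*$ on $\mathcal C$ by connectedness. By Condition~1, there is a sequence in $\mathcal C$ along which some value tends to $0$ or $\infty$, and $t\to t_0\le t_*$. By Lemma~\ref{lem:closed}, a proper reduction realizes $Z_0+t_0$. Add a series damper of value $t_*-t_0$ if this is positive.
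\end{proof}

A kernel vector of the Jacobian is the same as a solution of $(\Phi,\delta)=0$ over $\mathbb R[\zeta]/(\zeta^2)$ that reduces to the given zero. The uniqueness proofs below only solve \eqref{eq:tune}, divide by nonzero quantities, separate coprime factors, and select simple roots. These steps remain valid over this ring, so they also prove nonsingularity.

\subsection{Realizations as Twelve-Element Series-Parallel Networks}

A \emph{first-order subnetwork} is a damper in series with the parallel connection of a damper and one energy storage element. It realizes any positive-real function of degree one that is finite and nonzero at $0$ and $\infty$. The function determines the three values smoothly. Every other nonzero positive-real function of degree at most one needs at most two elements.

\begin{lemma}\label{lem:sp}
Let $Z_0$ be a bicubic minimum function satisfying \eqref{eq:norm}. For every $t\ge0$, $Z_t$ has a series-parallel realization with at most twelve elements.
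\end{lemma}
\begin{proof}
Let $A_1$ be the admittance and $A_2$ the impedance of a first-order subnetwork, and put
\[
G_1=\Big(bs+\frac{\beta s}{s^2+\sigma}+A_1\Big)^{-1},\qquad
G_2=\Big(ls+\frac{\beta' s}{s^2+\sigma'}+A_2\Big)^{-1},
\]
with positive constants. The function
\[
Z^\theta=G_1+ls\parallel\Big(\frac{\beta' s}{s^2+\sigma'}+A_2\Big)=G_1+ls-l^2s^2G_2
\]
is the impedance of a twelve-element series-parallel configuration. Write $G_1=(s^2+\sigma)q_1/Q_1$ and $G_2=(s^2+\sigma')q_2/Q_2$, where the $q_i$ are linear and the $Q_i$ are monic quartics. With one auxiliary unknown $k$, let $\Phi=0$ consist of the $8+5$ coefficient equations in
\[
Q_1=Q_2=(s+k)d,\qquad (s^2+\sigma)q_1+lsQ_2-l^2s^2(s^2+\sigma')q_2=(s+k)(a+td).
\]
The terms in $s^5$ cancel identically. Let $\delta=\sigma'-\sigma$. Condition~1 of Lemma~\ref{lem:cont} holds.

By \eqref{eq:norm} and the signs at $0$ and $\infty$, there are $k_+,k_->0$ with
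\[
Z_0-\chi s=\chi(s^2+1)(k_+-s)(k_-+s)/d.
\]

\emph{Existence.} Put $G=(s^2+1)(s+k_-)/((s+k_+)d)$. Then $Z_0=\chi s+\chi(k_+^2-s^2)G$. So the stable function $G$ has nonnegative real part on $j\mathbb R$, and is positive-real. Removing the poles of $1/G$ at $\infty$ and $\pm j$ leaves a nonzero positive-real function $F$ of degree at most one. The choice $l=\chi$, $k=k_+$, $G_1=\chi k_+^2G$, $G_2=G/\chi$ is the Bott-Duffin realization of $Z_0$.

If $F$ needs at most two elements, this realization has at most ten, and a series damper can be added. Otherwise $F$ fixes the types of the two first-order subnetworks, and we have a zero of $(\Phi,\delta)$. In this case $k_+\ne k_-$, since $F$ is not constant.

\emph{Uniqueness.} At any zero, $G_1$ and $G_2$ vanish at $j\sqrt\sigma$ with positive real derivatives. Hence \eqref{eq:tune} holds with $\omega=\sqrt\sigma$, so $\sigma=1$, $t=0$, and $l=\chi$. Also $q_1(j)/q_2(j)$ is real and positive, so $q_1=\tau^2\chi^2q_2$ for some $\tau>0$. Therefore
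\[
\chi(\tau^2-s^2)q_2=(k_+-s)(k_-+s)(s+k),\qquad k>0.
\]
Comparing roots gives $\tau=k_+$, then $k=k_+$, and then $q_2=(s+k_-)/\chi$. The three roots are distinct. This determines $G_1$, $G_2$, and all the values, so Lemma~\ref{lem:cont} applies.
\end{proof}

\begin{theorem}\label{thm:sp}
Every positive-real bicubic impedance is realizable as a series-parallel network with at most twelve elements.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:easy} and \ref{lem:sp} with the normalization \eqref{eq:norm}.
\end{proof}

\subsection{Realizations as Eleven-Element Networks}

\begin{lemma}\label{lem:identity}
Let $l_1,l_2,\sigma>0$, $l_0=l_1\parallel l_2$, and $\gamma=l_0/l_1$. Consider the bridge with terminals $1,0$, inner nodes $2,3$, and the following arm impedances:
\[
\begin{array}{c|ccccc}
\text{arm}&(1,2)&(2,3)&(3,0)&(2,0)&(1,3)\\ \hline
\text{impedance}&l_0s&\gamma l_2s&\gamma l_2\sigma/s&\gamma^2A_1(s)&H(s)
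\end{array}
\]
Its impedance $Z$ satisfies $Z+l_0\sigma/s=W_1\parallel W_2$, where
\[
W_1=l_1(s+\sigma/s)+A_1,\qquad W_2=l_2\sigma/s+l_2s\parallel H.
\]
\end{lemma}
\begin{proof}
Note that $l_0=(1-\gamma)l_2$. Under unit port current, let $I_0$ and $I$ be the currents in arms $(1,2)$ and $(2,0)$. Node $3$ has potential $V=\gamma l_2\sigma(1-I)/s$, and
\[
Z=l_0sI_0+\gamma^2A_1I,\qquad \gamma^2A_1I-V=\gamma l_2s(I_0-I).
\]
Eliminating $I_0$ gives $Z+l_0\sigma/s=\gamma IW_1$. Next, $Z-V=l_2s(I_0-\gamma I)=H(1-I_0)$, so $Z-V=(1-\gamma I)(l_2s\parallel H)$. Adding $V+l_0\sigma/s$ gives $Z+l_0\sigma/s=(1-\gamma I)W_2$. Eliminating $I$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:bridge}
Let $Z_0$ be a bicubic minimum function satisfying \eqref{eq:norm}. For every $t\ge0$, $Z_t$ is realizable with at most eleven elements, at most seven of which store energy.
\end{lemma}
\begin{proof}
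See Appendix~\ref{app:bridge}, which applies Lemma~\ref{lem:cont} to the bridge of Lemma~\ref{lem:identity}.
\end{proof}

\begin{theorem}\label{thm:bridge}
Every positive-real bicubic impedance is realizable as a network with at most eleven elements, of which at most seven are energy storage elements.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:easy} and \ref{lem:bridge} with the normalization \eqref{eq:norm}.
\end{proof}

\subsection{Impedances That Require Eleven Elements}

Call a network \emph{small} if it has at most ten elements, or if it has at most six energy storage elements and at most $91$ dampers. Every network with at most six energy storage elements is equivalent to a small one. Indeed, star-mesh transformations remove all inner nodes that meet only dampers, and at most $14$ nodes remain. So it suffices to find impedances with no small realization.

Let $\mathcal P$ be the set of functions
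\[
P(s)=\frac{N(-s^2)}{p(s)p(-s)}
\]
with no cancellation, where $p$ is a monic real quadratic with non-real roots in $\Re s<0$, and $N$ is a real cubic with $N\ge0$ on $[0,\infty)$, $N(0)>0$, and leading coefficient $g>0$. Such a function has six coefficients. Write $P=-gs^2+\Ev z_0$, with $z_0$ proper and with denominator $p$. For $\eps>0$, define
\begin{equation}\label{eq:family}
Z_{P,\eps}(s)=\frac{s}{1+\eps gs}+\eps\,\frac{z_0(s)-\eps gs\,z_0(1/(\eps g))}{1-\eps^2g^2s^2}.
\end{equation}
The singularity at $1/(\eps g)$ is removable, and $\Ev Z_{P,\eps}=\eps P/(1-\eps^2g^2s^2)$. Hence $Z_{P,\eps}$ is positive-real, and it is bicubic for small $\eps$. With $z=z_0-gs^2$,
\begin{equation}\label{eq:expand}
Z_{P,\eps}=s+\eps z+O(\eps^2),\qquad Z_{P,\eps}(0)=\eps P(0),\qquad Z_{P,\eps}(\infty)=\frac1{\eps g}.
\end{equation}
The expansion is locally uniform in $P$ and in $\Re s>0$.

A \emph{test sequence with limit $P\in\mathcal P$} is a sequence of small networks realizing $Z_{P_n,\eps_n}$, where $P_n\to P$ and $\eps_n\to0$. We drop the index $n$ and pass to subsequences freely. Thus the configuration is fixed, with $r$ energy storage elements and $\rho$ dampers. Add a \emph{port edge} between the terminals, and count it as an extra spring of value $1$. We may assume that all ratios among the $w_e$, $\eps$, and $1/\eps$ converge in $[0,\infty]$. Write $u\ll u'$, $u\asymp u'$, or $u\lesssim u'$ if $\lim u/u'$ is zero, finite and nonzero, or finite, respectively.

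The classes of $\asymp$ are called \emph{levels}. For each level, contract the edges of lower levels and delete those of higher levels. The nonseparable components of the resulting graphs, including single edges and loops, are the \emph{blocks}. They partition the edges. A block is \emph{low} if $w_e\asymp\eps$, \emph{high} if $w_e\asymp1/\eps$, and \emph{middle} if $\eps\ll w_e\ll1/\eps$.

Let $\bar w_e$ be the limit of $w_e$ divided by a reference value for its level. The reference is $\eps$ for low blocks and $1/\eps$ for high blocks. For a block $B$, put
\[
\Delta_B(s)=\sum_{\mathcal T}\prod_{e\in B\setminus\mathcal T}\bar w_es^{\nu_e},
\]
summed over the spanning trees of $B$. Let $n_B$ be its number of nonzero roots, with multiplicity, and let $r_B$ be the number of springs and inerters in $B$.

Let $\kappa$ and $\kappa'$ be the dimensions of the spaces of circulations and of tensions supported on springs, each summed over the middle blocks. Let $\iota$ and $\iota'$ count the inerters with $w_e\ll\eps$ and with $w_e\gg1/\eps$. In a block, every spanning tree omits at least as many springs as there are independent spring circulations, and contains at least as many as there are independent spring tensions. Comparing the extreme exponents of $\Delta_B$ shows that $n_B$ is at most $r_B$ minus these two dimensions. Put $\ell_B=n_B$ for middle blocks, $\ell_B=r_B$ for low and high blocks, and $\ell_B=0$ otherwise. Then
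\begin{equation}\label{eq:count}
\sum_B\ell_B+\kappa+\kappa'+\iota+\iota'\le r+1.
\end{equation}

\begin{lemma}\label{lem:limit}
For each damper $e$ in a test sequence, the limit $x_e(s)=\lim\sqrt{w_e/\eps}\,i_e(s)$ exists for $s>0$ along a subsequence. If $e\in B$, then $\Delta_Bx_e$ is a real Laurent polynomial, and $\Delta_B$ has no root in $\Re s>0$. Moreover,
\[
P=\sum_BP_B,\qquad P_B(s):=\sum_{\text{dampers }e\in B}x_e(s)x_e(-s).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

Call $B$ \emph{active} if $P_B\ne0$. Since $P(j\omega)=\sum|x_e(j\omega)|^2$, no $x_e$ has a pole on $j\mathbb R$, and $x_e^\infty=\lim_{s\to\infty}x_e(s)/s$ is finite. Put $g_B=\lim_{\omega\to\infty}P_B(j\omega)/\omega^2$, which is the sum of the $(x_e^\infty)^2$ over the dampers of $B$. Let $m_B\le n_B$ be the number of poles of $P_B$ in $\Re s<0$, with multiplicity. By \eqref{eq:basic},
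\begin{equation}\label{eq:nogain}
x_e(s)^2\le\lim\frac{w_e}{\eps},\qquad x_e(s)^2\le s^2\lim\frac1{\eps w_e}\qquad(s>0).
\end{equation}
So active blocks are low, middle, or high. Low blocks have $g_B=0$, and high blocks have $P_B(0)=0$.

If $P(j)=0$, then $P_B(j\omega)$, as a rational function of $\omega^2$, has a zero of order at least two at $1$. Comparing degrees gives, for active $B$,
\begin{equation}\label{eq:m}
m_B\ge1+[P_B(0)=0]+[g_B=0],
\end{equation}
where a bracket equals one if its condition holds and zero otherwise.

\begin{lemma}\label{lem:drive}
In a test sequence, some spring of the network has $w_e\asymp1$, and $\kappa,\kappa'\ge1$. Moreover, the following statements hold.
\begin{enumerate}
\item If $\kappa=1$, then $P_B(0)=0$ for all middle blocks. Each active low block is a two-terminal network with values $\bar w_e$, whose impedance $z_B$ satisfies $P_B=\Ev z_B$. Its damper currents under unit port current are $x_e/\sqrt{\bar w_e}$.
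\item If $\kappa'=1$, then $g_B=0$ for all middle blocks. Each active high block is obtained by identifying the terminals of a network with values $\bar w_e$, whose admittance $y_B$ satisfies $P_B=-s^2\Ev y_B$.
\item If $\iota=0$, then $P_B(0)=0$ for all middle blocks, and $|x_e(0)x_e(s)|\le P(0)$ for all dampers and all $s>0$.
\item If $\iota'=0$, then $g_B=0$ for all middle blocks, and $|x_e^\infty x_e(s)|\le gs$ for all dampers and all $s>0$.
\end{enumerate}
The terminals in Statements~1 and 2 can be chosen to depend only on the configuration and the order of the levels.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drive}.
\end{proof}

\begin{lemma}\label{lem:two}
Suppose that $P(j)=0$. Let $B$ be an active low block with $\kappa=1$, or an active high block with $\kappa'=1$, and let $r_B=2$. Then $z_B$, respectively $y_B$, has the form
\begin{equation}\label{eq:notch}
R\,\frac{s^2+f_0}{s^2+f_1s+f_0}
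\end{equation}
for every choice of element values. At the values $\bar w_e$ one has $f_0=1$.
\end{lemma}
\begin{proof}
Let $B$ be low. By \eqref{eq:m}, $m_B=n_B=2$. Hence $\Delta_B(j)\ne0$, and the currents of the two-terminal network are finite at $s=j$. There all damper currents and voltages vanish. The voltages thus form a nonzero tension supported on the two storage elements. As $B$ is nonseparable and has at least three edges, these elements form a cut-set of $B$, both carry current, and they are not parallel. So they form a circuit with an edge joining the terminals. A circuit meets a cut-set in an even number of edges, so the two elements remain a cut-set when this edge is added.

They are therefore a series pair, in parallel with a network of dampers. The terminal voltage vanishes at $j$, so the pair consists of a spring and an inerter resonating at $j$. For a high block, interchange currents with voltages and circuits with cut-sets.
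\end{proof}

Now consider the particular function
\begin{equation}\label{eq:Pstar}
P_*(s)=\frac{(1+s^2)^2(1-gs^2)}{p_*(s)p_*(-s)},\qquad p_*(s)=s^2+s+4,
\end{equation}
which lies in $\mathcal P$ and has $P_*(0)=1/16$ and $P_*(j)=0$.

\begin{lemma}\label{lem:g}
For all sufficiently small $g>0$, there are no real-rational functions $\xi_1,\xi_2$ of degree at most $12$ such that $P_*(s)=\xi_1(s)\xi_1(-s)+\xi_2(s)\xi_2(-s)$, with $|\xi_1(s)|\le1/4$ and $|\xi_2(s)|\le\sqrt g\,s$ for all $s>0$.
\end{lemma}
\begin{proof}
Suppose that they exist along a sequence $g\to0$. Normalize their coefficient vectors and take a convergent subsequence. The bounds show that the limiting denominators are nonzero. So $\xi_1\to\xi$ and $\xi_2\to0$ outside a finite subset of $\mathbb C$, with $\xi$ rational. Then $\xi(s)\xi(-s)=(1+s^2)^2/(p_*(s)p_*(-s))$. This gives $|\xi(\infty)|=1$, although $|\xi|\le1/4$ for $s>0$.
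\end{proof}

Fix such a $g$ in \eqref{eq:Pstar}.

\begin{lemma}\label{lem:structure}
A test sequence with limit $P_*$ has $r=7$, $\rho=3$, and $\kappa=\kappa'=1$. One element is a spring with $w_e\asymp1$. The other nine form an active low block $B_1$ and an active high block $B_2$, with $m_{B_i}=r_{B_i}$ and $(r_{B_1},r_{B_2})\in\{(3,3),(2,4),(4,2)\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

Call $P\in\mathcal P$ \emph{generic} if its six coefficients are algebraically independent over $\mathbb Q$.

\begin{lemma}\label{lem:generic}
If $P$ is generic and sufficiently close to $P_*$, then $Z_{P,\eps}$ has no small realization for all sufficiently small $\eps>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a nonempty open set of bicubic impedances, all positive-real, for which every realization has at least eleven elements and at least seven energy storage elements. Consequently, the least numbers of elements and of energy storage elements that suffice for all positive-real bicubic impedances are eleven and seven, and they can be achieved simultaneously.
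\end{theorem}
\begin{proof}
The cubics that are strictly positive on $[0,\infty)$ form an open set, with $(1-x)^2(1+gx)$ in its closure. So there are generic $P$ arbitrarily close to $P_*$ with $P>0$ on $j\mathbb R$. Choose such a $P$, and then $\eps$, as in Lemma~\ref{lem:generic}. The real part of $Z_{P,\eps}$ is strictly positive on $j\mathbb R\cup\infty$, so all nearby bicubic functions are positive-real.

There are finitely many small configurations, and their reductions are small. By Lemma~\ref{lem:closed}, no function sufficiently near $Z_{P,\eps}$ has a small realization. The last statement follows from Theorem~\ref{thm:bridge}.
\end{proof}

\section{Numerical Example}

\begin{example}
Consider
\[
Z(s)=\frac{280}{473}\cdot\frac{473s^3+709s^2+1053s+810}{280s^3+753s^2+824s+1548}.
\]
The real parts of $Z$ and $1/Z$ are strictly positive on $j\mathbb R\cup\infty$, and both are smallest at finite nonzero frequencies. The classical procedures would therefore extract a damper before starting a cycle. However, $Z$ is the impedance of the bridge of Lemma~\ref{lem:identity} with
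\[
\sigma=1,\quad l_1=\frac{56}{33},\quad l_2=\frac{10}{11},\quad
A_1=\frac{56(s+3)}{33(s+2)},\quad H=\frac{6s}{11(s^2+2)}+\frac{11s+18}{11(s+2)}.
\]
This network has four dampers and seven energy storage elements. Its two resonators are tuned to the different frequencies $1$ and $\sqrt2$.
\end{example}

\section{Conclusion}

The class of positive-real bicubic impedances needs exactly eleven elements and exactly seven energy storage elements in the worst case. Pantell's procedure is thus optimal for this class in its number of energy storage elements, and exceeds the optimal total by one. The element values in the upper bounds are solutions of polynomial equations and are not given in closed form, and the proof of the lower bound gives no numerical thresholds for its small parameters. It remains open whether the series-parallel worst case is eleven or twelve.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:bridge}}\label{app:bridge}

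\emph{Preparation.} The positive-real function $Z_0+\chi/s$ has degree four, and $\pm j$ are its only zeros on $j\mathbb R\cup\infty$. Hence
\begin{equation}\label{eq:Y}
\frac1{Z_0+\chi/s}=\frac{\alpha s}{s^2+1}+\frac{s(u_0+u_1s)}{s^2+h_1s+h_0},
\end{equation}
where all five constants are positive and the last term is positive-real. The coefficient of $s^2$ in the Taylor series at $0$ is $-Z_0(0)/\chi^2$, so
\begin{equation}\label{eq:ineq}
u_0h_1>u_1h_0.
\end{equation}
Conversely, \eqref{eq:ineq} makes the last term of \eqref{eq:Y} positive-real. A small change of $h_0$ therefore gives a nearby minimum function satisfying \eqref{eq:norm}, with a nearby $\chi$. By Lemma~\ref{lem:closed}, we may assume $h_0\ne1$.

\emph{The equations.} In Lemma~\ref{lem:identity} take $H=\beta s/(s^2+\sigma')+A_2$, and let $A_1,A_2$ be impedances of first-order subnetworks. The bridge has four dampers and seven energy storage elements. Its parameters are smooth coordinates for its element values. Direct calculation gives
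\begin{equation}\label{eq:W2}
\frac{s^2+\sigma}{sW_2}=\frac1{l_2}+\frac{s^3}{(s^2+\sigma)H+\sigma l_2s}.
\end{equation}
Let $-\pi_i$ be the pole of $A_i$. Then $1/W_1=sq_1/T$ and $1/W_2=sq_2/Q$, where
\[
q_1=(s+\pi_1)/l_1,\qquad T=(s+\pi_1)(s^2+\sigma+sA_1/l_1),
\]
$q_2$ is a quartic, and $Q$ is the monic quintic proportional to
\[
(s^2+\sigma')(s+\pi_2)\big((s^2+\sigma)H+\sigma l_2s\big).
\]
Introduce six auxiliary unknowns: $\mu$, $k$, and the coefficients of two monic quadratics $h$ and $U$. Let $\delta=\sigma'-\sigma$, and let $\Phi=0$ consist of the $3+5+4+5=17$ coefficient equations in
\begin{gather*}
T=(s+k)h,\qquad Q=(s+k)hU,\\
(a_3+t)hU=s(a+td)+\mu d,\qquad (a_3+t)(q_1U+q_2)=(s+k)d.
\end{gather*}
These imply $W_1\parallel W_2=Z_t+\mu/s$. The bridge impedance $Z^\theta$ is finite at $0$, so Lemma~\ref{lem:identity} gives $\mu=l_0\sigma$ and $Z^\theta=Z_t$. The other auxiliary unknowns come from monic factors of $Q$. Thus Condition~1 of Lemma~\ref{lem:cont} holds.

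\emph{Uniqueness.} Let $(\Phi,\delta)=0$. Then $s^2+\sigma$ divides $Q$. Since $\Re A_1>0$ on $j\mathbb R$, all roots of $T$ lie in $\Re s<0$. So $k>0$ and $U=s^2+\sigma$. By \eqref{eq:W2}, $1/W_2$ has a pole at $j\sqrt\sigma$ with the real nonzero residue $\beta/(2l_2(\beta+\sigma l_2))$. Hence \eqref{eq:tune} holds with $\omega=\sqrt\sigma$. It follows that $\sigma=1$, $t=0$, $\mu=\chi$, and $h=s^2+h_1s+h_0$.

Write $T=(s+k)h=s^3+T_2s^2+T_1s+T_0$, $c=1/l_1$, and $c'=1/l_2-\alpha$. Then $1/W_1=cs(s+T_0)/T$. By \eqref{eq:Y},
\[
\frac1{W_2}=\frac{\alpha s}{s^2+1}+\frac{s\psi}{T},\qquad \psi=(s+k)(u_0+u_1s)-c(s+T_0).
\]
Equation \eqref{eq:W2} gives $(s^2+1)\psi/T=c'+O(s^3)$ at $0$. Since $\psi$ is quadratic,
\begin{equation}\label{eq:quad}
c(s+T_0)+c'\big(T_0+T_1s+(T_2-T_0)s^2\big)=(s+k)(u_0+u_1s).
\end{equation}
Comparing the values at $0$ and $-k$ and the leading coefficients shows that \eqref{eq:quad} is equivalent to
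\[
(c+c')h_0=u_0,\qquad (h_0-1)(c-c'k^2)=0,\qquad c'(h_1+k-kh_0)=u_1.
\]
As $h_0\ne1$, this means
\begin{equation}\label{eq:k}
c'=\frac{u_0}{h_0(1+k^2)},\quad c=c'k^2,\quad u_1h_0k^2-u_0(1-h_0)k-(u_0h_1-u_1h_0)=0.
\end{equation}
By \eqref{eq:ineq}, there is exactly one positive root $k$, and it is simple. It determines $l_1,l_2,W_1,W_2$, and hence all the values.

\emph{Existence.} Define $k,c,c'>0$ by \eqref{eq:k}, put $T=(s+k)h$, and let
\[
F=\frac{(T_2-T_0)s+T_1-1}{s+T_0},\qquad\text{so that}\qquad T=(s+T_0)(s^2+1+sF).
\]
Then $\psi=c'(s+T_0)(1+sF)$, and \eqref{eq:quad} becomes
\[
\frac{s(u_0+u_1s)}{h}=c's+\frac{c'(k^2-s^2)}{s+1/s+F}.
\]
Taking real parts gives $\Re F\ge0$ on $j\mathbb R$. Also $F$ is stable and $F(\infty)=u_1/c'>0$, so $F$ is positive-real. Set
\[
\sigma=\sigma'=1,\quad l_1=\frac1c,\quad l_2=\frac1{\alpha+c'},\quad \beta=\frac1{c'}-l_2>0,\quad A_1=\frac Fc,\quad A_2=\frac1{c'F}.
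\]
Substitution in \eqref{eq:W2} gives the required $W_2$, so the bridge realizes $Z_0$. This is the classical bridge realization \cite{Rez54,Pan54,FG55}.

If $F$ needs at most two elements, the bridge has at most nine, and a series damper can be added. Otherwise $F$ fixes the types of the two first-order subnetworks, and $Q=(s^2+1)T$. So we have a zero of $(\Phi,\delta)$, and Lemma~\ref{lem:cont} completes the proof.

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Put $X_e(s)=\sqrt{w_e/\eps}\,i_e(s)$ for every edge. Let $\sum_D$, $\sum_S$, and $\sum_I$ denote sums over the dampers, springs, and inerters of the network. Computing $Z-sZ'$ and using \eqref{eq:expand} gives
\begin{equation}\label{eq:energy}
\sum_DX_e(s)^2+\frac2s\sum_IX_e(s)^2\longrightarrow z(s)-sz'(s).
\end{equation}
So $X_e(s)$ is bounded for dampers and inerters. Then \eqref{eq:basic} gives
\begin{equation}\label{eq:springs}
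\sum_Sw_ei_e(s)i_e(t)=1+O(\eps)\qquad(s,t>0).
\end{equation}
Hence $\sum_S(X_e(s)-X_e(1))^2$ is bounded. Along a subsequence, let $x_e(s)$ be the limit of $X_e(s)$ for dampers and inerters, and of $X_e(s)-X_e(1)$ for springs. On the port edge $x_e=0$.

Let $\mathcal K_n$ be the space of vectors $(\sqrt{w_e}f_e)$, where $f$ is a circulation of the graph including the port edge. Its orthogonal complement consists of the tensions divided entrywise by $\sqrt{w_e}$. Define $\mathcal K_B$ in the same way from $B$ and $\bar w$. Choose a spanning tree greedily in order of increasing level. The fundamental circuit of an edge $e$ has no edge of level higher than that of $e$. Its scaled vector, divided by $\sqrt{w_e}$, converges to a scaled fundamental circuit of the block of $e$. These limits form a basis of $\mathcal K=\bigoplus_B\mathcal K_B$. Thus $\mathcal K_n\to\mathcal K$ and $\mathcal K_n^\perp\to\mathcal K^\perp$.

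Apply this to the circulation $(i(s)-i(1))/\sqrt\eps$ and the tension $(v(s)-sv(1))/\sqrt\eps$. Their port entries tend to zero. With $S(s)=\mathrm{diag}(s^{\nu_e})$, we obtain on each block
\begin{equation}\label{eq:limit}
x(s)-x(1)\in\mathcal K_B,\qquad S(s)x(s)-sx(1)\in\mathcal K_B^\perp.
\end{equation}
If the columns of $\Pi$ form a basis of $\mathcal K_B$, this is a linear system with the symmetric matrix $M_B(s)=\Pi^TS(s)\Pi$. The real part of $M_B$ is positive definite for $\Re s>0$. By the Cauchy-Binet formula, $\det M_B$ is a constant multiple of $\Delta_B$. So $x(1)$ determines $x(s)$, the convergence holds for all $s>0$ along one subsequence, and $\Delta_Bx_e$ is a Laurent polynomial.

Finally, \eqref{eq:basic} applied to $tZ(s)-sZ(t)$ gives in the limit
\[
\frac{tz(s)-sz(t)}{t-s}=\sum_Dx_e(s)x_e(t)+\frac{s+t}{st}\sum_Ix_e(s)x_e(t).
\]
This is an identity of rational functions. Setting $t=-s$ gives $P=\Ev z=\sum_BP_B$.

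\section{Proof of Lemma~\ref{lem:drive}}\label{app:drive}

We use the notation of Appendix~\ref{app:limit}. By \eqref{eq:basic}, $w_ei_e(1)^2\le\min\{w_e,Z(1)^2/w_e\}$. With \eqref{eq:springs}, this gives a spring of the network with $w_e\asymp1$. The vectors $(\sqrt{w_e}\,i_e(1))$ and $(v_e(1)/\sqrt{w_e})$ converge to vectors of $\mathcal K$ and $\mathcal K^\perp$. Both limits are supported on springs with $w_e\asymp1$, and both have nonzero port entry. Hence $\kappa,\kappa'\ge1$.

\emph{Statement 1.} The support of $\lim i(1)$ contains a circuit through the port edge. Each of its edges either has $w_e\lesssim\eps$, or is a spring with $w_e\lesssim1$. Choose any circuit through the port with this property that meets each component of the subgraph $\{w_e\lesssim\eps\}$ in at most one path. Such a circuit is obtained by taking shortcuts inside these components. Let $J$ be its unit circulation, oriented with the port current, and put
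\[
Y_e(s)=\sqrt{w_e/\eps}\,(i_e(s)-J_e).
\]
Then $Y(s)\in\mathcal K_n$, and its port entry is zero. By \eqref{eq:basic} and \eqref{eq:energy}, it is bounded except possibly on middle springs. If it were unbounded, a limit of $Y/\|Y\|$ would be a nonzero vector of $\mathcal K$, supported on middle springs and with zero port entry. This would give $\kappa\ge2$. So we may assume $Y(s)\to y(s)\in\mathcal K$.

On a middle block, $y-x$ is a constant vector supported on springs. By \eqref{eq:limit}, $y^TSy=s\,y(1)^Ty$ on this block. The Cauchy-Schwarz inequality gives
\[
y^TSy\le s^2y(1)^TS^{-1}y(1)=O(s)\qquad(s\to0).
\]
Hence $x_e(0)=0$ for its dampers.

On a low block, the limiting currents differ from $J$ by a circulation. The limits of $v_e/\eps$ form a tension, since they vanish on all lower levels. By the choice of $J$, its restriction to the block is a circulation or a unit flow between two nodes. In the first case the block is not driven and is inactive. In the second case these two nodes are the terminals, and $P_B=\Ev z_B$ is the power balance of the two-terminal network.

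\emph{Statement 2.} Let $K$ be the node set of the component of $\{w_e\ll1/\eps\}$ containing the port edge. Choose $K_1\subset K$, containing exactly one terminal, so that every edge of this component leaving $K_1$ is a spring with $w_e\gtrsim1$. Such a set exists: take the nodes of $K$ whose limiting potential at $s=1$ exceeds the mean of the terminal potentials. Let $J$ be the tension of the indicator of $K_1$, with the sign of the port voltage.

The vector $((v_e(s)-Z(s)J_e)/\sqrt{\eps w_e})$ lies in $\mathcal K_n^\perp$ and has zero port entry. It is bounded except possibly on middle springs, so $\kappa'=1$ makes it bounded, as before. On a middle block its limit is $Sy$, where $y-x$ is constant and supported on springs. Thus $Sy\in\mathcal K_B^\perp$ and $y-y(1)\in\mathcal K_B$. It follows that $y^TSy\le y(1)^TSy(1)=O(s)$ as $s\to\infty$, so $g_B=0$.

On a high block, the limiting voltages differ from $sJ$ by a tension, and the limits of $i_e/\eps$ form a circulation. Splitting the contracted node $K$ into $K_1$ and $K\setminus K_1$ turns an active high block into a two-terminal network with port voltage $s$. Its power balance is $P_B=-s^2\Ev y_B$.

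\emph{Statement 3.} The relations \eqref{eq:basic} extend to $0$ and $\infty$, since $Z$ is finite there. At $0$, spring voltages and inerter currents vanish. So the limits $\xi_e=\lim X_e(0)$ for the dampers satisfy $\sum_D\xi_e^2=P(0)$.

Divide $Z(0)=\sum v_e(0)i_e(s)$ by $\eps$. The term of an inerter is at most a constant times $\sqrt{\eps/w_e}\,|X_e(s)|$. Since $\iota=0$, its limit is $O(\sqrt s)$ as $s\to0$, by \eqref{eq:energy}. Hence $\sum_D\xi_ex_e(0)=P(0)$. As $\sum_Dx_e(0)^2=P(0)$ too, we get $\xi_e=x_e(0)$. Now \eqref{eq:basic} gives
\[
|x_e(0)x_e(s)|=\lim\frac{|v_e(0)i_e(s)|}\eps\le P(0),\qquad x_e(0)^2\le P(0)^2\lim\frac\eps{w_e}.
\]

\emph{Statement 4.} Similarly, the limits $\xi_e=\lim\sqrt{\eps w_e}\,i_e(\infty)$ satisfy $\sum_D\xi_e^2=1/g$. The identity $Z(s)=\sum v_e(s)i_e(\infty)$, together with $\iota'=0$ and \eqref{eq:energy}, gives $s=\sum_D\xi_ex_e(s)+O(\sqrt s)$ as $s\to\infty$. So $\sum_D\xi_ex_e^\infty=1$. Since $\sum_D(x_e^\infty)^2=g$, we get $x_e^\infty=g\xi_e$. This vanishes if $w_e\ll1/\eps$, and $|x_e^\infty x_e(s)|=g\lim|i_e(\infty)v_e(s)|\le gs$.

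\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

\emph{Step 1: there are at least three dampers.} Both $Z(0)$ and $Z(\infty)$ are impedances of networks formed by the dampers alone. By \eqref{eq:expand} and Lemma~\ref{lem:closed}, applied after rescaling, some damper has $w_1\asymp\eps$ and some damper has $w_2\asymp1/\eps$. If there were no others, $Z(0)$ and $Z(\infty)$ would belong to $\{w_1,w_2,w_1+w_2,w_1\parallel w_2\}$. Then $w_1/\eps\to1/16$ and $\eps w_2\to1/g$. Each $x_e$ has degree at most $n_B+1\le12$, so \eqref{eq:nogain} would contradict Lemma~\ref{lem:g}.

Thus $\rho\ge3$, and smallness gives $r\le7$. By \eqref{eq:count},
\begin{equation}\label{eq:eight}
\sum_B\ell_B+\kappa+\kappa'+\iota+\iota'\le8,
\end{equation}
and equality forces $r=7$ and $\rho=3$.

\emph{Step 2: no block has both $P_B(0)>0$ and $g_B>0$.} Such a block would be middle, and Lemma~\ref{lem:drive} would give $\kappa,\kappa'\ge2$ and $\iota,\iota'\ge1$. Some block has the two roots of $p_*$ as poles. So equality holds in \eqref{eq:eight}, and by \eqref{eq:m}, $B$ is the only active block, with $n_B=2$. Since $\rho=3$, Step~1 shows that $B$ has exactly one damper $e$.

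Choose $\Pi$ so that only its first column meets $e$. Choose $x^0\in x(1)+\mathcal K_B$ with $x_e^0=0$, and write $x=x^0+\Pi\eta$. Then \eqref{eq:limit} reads $M_B\eta=\Pi^T(sx(1)-Sx^0)$. The right side is odd in $s$, and so is every entry of $M_B$ except the $(1,1)$ entry. By Cramer's rule, $\Delta_Bx_e$ is even or odd. Also, $\Delta_B$ is $p_*$ times a monomial. So all nonzero zeros of $P_*=x_e(s)x_e(-s)$ have even multiplicity. This contradicts the simple zero at $1/\sqrt g$.

\emph{Step 3: there are exactly two active blocks.} By Step~2 and \eqref{eq:m}, there are at least two, and each has $m_B\ge2$. If there were three or more, \eqref{eq:eight} would give $\kappa=\kappa'=1$ and $\ell_B=2$ for each. None of them could be middle, by Lemma~\ref{lem:drive} and \eqref{eq:m}. By Lemma~\ref{lem:two}, the two poles of each would have product $1$. But the roots of $p_*$ have product $4$.

Thus $P_*=P_1+P_2$, where $P_i=P_{B_i}$, $g_{B_1}=0$, and $P_2(0)=0$. At a point of $\Re s<0$ other than the roots of $p_*$, the pole orders of $P_1$ and $P_2$ agree. At the roots of $p_*$, the orders either agree and are positive, or they are $0$ and $1$. Therefore
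\[
(m_{B_1},m_{B_2})\in\{(2,2),(3,3),(2,4),(4,2)\}.
\]

\emph{Step 4: the case $(2,2)$ is impossible.} In this case both blocks have the roots of $p_*$ as their poles, and $P_1=(1+s^2)^2/(p_*(s)p_*(-s))$. If $\kappa=1$, then $B_1$ is low, and Lemma~\ref{lem:two} gives $r_{B_1}\ge3$. So $\ell_{B_1}+\kappa\ge4$ in all cases. Likewise $\ell_{B_2}+\kappa'\ge4$. By \eqref{eq:eight}, both are equalities, $\iota=0$, and $\rho=3$.

We claim that $p_*x_e$ is a polynomial for each damper of $B_1$. This is clear if $n_{B_1}=2$. Otherwise $n_{B_1}=3$ and $\kappa=1$, so $B_1$ is a two-terminal network. The third root $\lambda$ of $\Delta_{B_1}$ is negative and simple. Let $\bar J=(\sqrt{\bar w_e}J_e)$, with $J$ as in the proof of Statement~1 of Lemma~\ref{lem:drive}, and let $b=\Pi^TS\bar J$. The scaled currents are $\bar J-\Pi M_{B_1}^{-1}b$, and
\[
z_{B_1}=\bar J^TS\bar J-b^TM_{B_1}^{-1}b.
\]
The residue of $M_{B_1}^{-1}$ at $\lambda$ is symmetric of rank one, say $\pm\varphi\varphi^T$. Since $P_1$ has no pole at $\lambda$, neither has $z_{B_1}$. Hence $\varphi^Tb(\lambda)=0$, and the currents have no pole there. This proves the claim.

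Each of these $x_e$ is bounded at infinity and vanishes at $\pm j$. So $x_e=c_e(s^2+1)/p_*$, with $\sum c_e^2=1$. Letting $s\to\infty$ in Statement~3 of Lemma~\ref{lem:drive} gives $c_e^2\le1/4$. This is impossible with at most three dampers.

\emph{Step 5.} Now $m_{B_1}+m_{B_2}=6$, so equality holds in \eqref{eq:eight}, with $\kappa=\kappa'=1$ and $\iota=\iota'=0$. By Lemma~\ref{lem:drive}, $B_1$ is low and $B_2$ is high, so $r_{B_i}=m_{B_i}$. The seventh energy storage element is the spring with $w_e\asymp1$. If each $B_i$ had only one damper, Statements~3 and 4 of Lemma~\ref{lem:drive} would bound the two functions $x_e$ by $1/4$ and $\sqrt g\,s$, contrary to Lemma~\ref{lem:g}. Hence all three dampers lie in $B_1\cup B_2$.

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

\emph{Transfer of the structure.} Suppose that the lemma is false. Then there are generic $P^{(k)}\to P_*$, each with a test sequence in which $P_n=P^{(k)}$ is constant. We may assume that the configuration, and the order of the levels of $w_e,\eps,1,1/\eps$, do not depend on $k$. Let $x_e^{(k)}$ be the limits from Lemma~\ref{lem:limit}.

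From the $k$th sequence choose a network so late that every ratio of these quantities tending to zero is below $1/k$, and $|X_e(s)-x_e^{(k)}(s)|<1/k$ for all dampers and $s=1,\dots,k$. The chosen networks form a test sequence with limit $P_*$, to which Lemma~\ref{lem:structure} applies.

Quantities on the same level in this diagonal sequence are on the same level in the original sequences. By Lemma~\ref{lem:structure}, every value is on the level of $\eps$, $1$, or $1/\eps$. So all the sequences have the same blocks $B_1,B_2$ with the same terminals, and all have $\kappa=\kappa'=1$.

The $x_e^{(k)}$ have bounded degree and converge to $x_e$ at all positive integers. Along a subsequence they therefore converge to $x_e$ outside a finite subset of $\mathbb C$. The number of finite poles cannot increase in such a limit. Hence $m_{B_i}=r_{B_i}$ also holds in the $k$th sequence for some $k$.

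Fix this $k$, and write $P=P^{(k)}=P_1+P_2$. Let $\theta_i$ be the list of limiting values in $B_i$, and let $\mathbb F_i$ be the algebraic closure of $\mathbb Q(\theta_i)$ in $\mathbb C$. By Lemma~\ref{lem:drive}, $P_i\in\mathbb Q(\theta_i)(s)$, and $P_i$ is homogeneous of degree $\pm1$ in $\theta_i$. The comparison of pole orders in Step~3 of Appendix~\ref{app:structure} applies to $P$ and $p$. Below, $\{i,i'\}=\{1,2\}$.

\emph{Case 1: each block has three energy storage elements.} The poles of both $P_1$ and $P_2$ in $\Re s<0$ are the roots of $p$ and one real number $\lambda$. One block $B_i$ has a single damper, of value $R$, and $B_{i'}$ has five elements.

Write $\Delta_{B_i}=R\Delta'+\Delta''$, where $\Delta'$ and $\Delta''$ do not involve $R$. They have opposite parity, and $\Delta''/\Delta'$ is the impedance of the three storage elements seen from the damper. The three nonzero roots of $\Delta_{B_i}$ lie in $\mathbb F_{i'}$, so $\Delta''/(R\Delta')\in\mathbb F_{i'}(s)$. This function has degree three, because these roots lie in $\Re s<0$.

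A three-element lossless network of degree three is one element in series with a parallel resonator, or in parallel with a series resonator. Its values are found by partial fractions. Hence all ratios of the entries of $\theta_i$ lie in $\mathbb F_{i'}$. The nonzero residue of $P_i$ at $\lambda$ is minus that of $P_{i'}$, so homogeneity gives $R\in\mathbb F_{i'}$. Thus $P\in\mathbb F_{i'}(s)$. But $\mathbb F_{i'}$ has transcendence degree at most five, which contradicts genericity.

\emph{Case 2: $B_i$ has two energy storage elements and $B_{i'}$ has four.} Lemma~\ref{lem:two}, applied to the diagonal sequence, shows that the impedance or admittance of $B_i$ has the form \eqref{eq:notch} for all values. Let $\lambda_1,\lambda_2$ be the roots of $f=s^2+f_1s+f_0$, and let $\lambda_3,\lambda_4$ be those of $p$. These four numbers are the nonzero roots of $\Delta_{B_{i'}}$. The principal parts of $P_i$ and $P_{i'}$ cancel at $\lambda_1,\lambda_2$. So $f_0,f_1,R\in\mathbb F_{i'}$, and again $P\in\mathbb F_{i'}(s)$. Since $B_{i'}$ has at most six elements, it has exactly six, with algebraically independent values.

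The polynomial $\sum_{\mathcal T}\prod_{e\notin\mathcal T}t_e$ of the nonseparable graph $B_{i'}$ is irreducible. Indeed, it has degree one in each variable, so a factorization would split the edges into two sets with no circuit meeting both. The substitution $t_e\mapsto t_es^{\nu_e}$ is an automorphism of the ring of Laurent polynomials in $t$ and $s$. By Gauss's lemma, the quartic with roots $\lambda_1,\dots,\lambda_4$ is therefore irreducible over $\mathbb Q(\theta_{i'})$. Its roots are distinct, and its Galois group is transitive.

Put $\phi(\lambda)=\lambda^{-u}\Res_\lambda P_{i'}$, where $u=1$ if $B_i$ is low and $u=3$ if $B_i$ is high. The residue of \eqref{eq:notch} at a root $\lambda$ of $f$ is $-Rf_1\lambda/f'(\lambda)$, and $f'(\lambda_1)=-f'(\lambda_2)$. Hence $\phi(\lambda_1)=-\phi(\lambda_2)$.

The map $\phi$ commutes with the Galois group. So the level sets of $\phi^2$ on the four roots all have the same size, which is two or four. In either case,
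\[
\big(\lambda_3^{-u}\Res_{\lambda_3}P\big)^2=\big(\lambda_4^{-u}\Res_{\lambda_4}P\big)^2,
\]
because $P_i$ is regular at $\lambda_3$ and $\lambda_4$. However, $\lambda_3$, $\lambda_4$, these two residues, $g$, and $z_0(\infty)$ determine $P$ rationally. Since $P$ is generic, these six numbers are algebraically independent. This contradiction completes the proof.

\end{appendices}

\end{document}
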